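# Deception Depth and the Simple Regret of Discounted Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Monte Carlo Tree Search (Dec-MCTS) runs discounted UCT (D-UCT) in every agent, and deceptive rewards can mislead it. We determine the order of the simple-regret exponent of D-UCT, instance by instance. Fix a finite tree with Bernoulli rewards whose means lie in $(0,1)$ and are not all equal. Write the discount factor as $1-1/W$, and recommend the leaf with the largest discounted count. For large $W$ and $T\ge CW\log W$ iterations, the expected simple regret is

$$\exp\Big(-\Theta\big(\min\{W,\ (T/W)\log^{(d)}W\}\big)\Big).$$

Here $\log^{(d)}$ is the $d$-fold logarithm, and $d$ is a combinatorial parameter that we call the deception depth. Forgetting therefore helps even when nothing changes: $W\approx\sqrt T$ gives simple regret $\exp(-\Theta(\sqrt T))$ on every such tree, with cumulative regret $O(\sqrt T\log T)$. The upper bound holds for all rewards in $[0,1]$. It also bounds the probability that a team misses an equilibrium, provided that agents announce plans in turn at long enough intervals and that best-response play ends in a strict equilibrium. All constants depend on the instance.

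## Introduction

In Dec-MCTS, each agent searches its own tree against the plans announced by its teammates (Best et al. 2019). Those plans change, so old samples are discounted, as in discounted UCB (Garivier and Moulines 2011). Nguyen et al. (2026) argue that such a planner should be judged by its simple regret, and they ask what happens to that quantity on deceptive trees. Their test case is the D-chain, on which ordinary UCT needs a tower of exponentials to reach the optimum (Coquelin and Munos 2007; Orseau and Munos 2024).

Existing analyses leave the question open. Best et al. assume a bound on the number of breakpoints, the times at which reward distributions change. They then adapt the induction of Kocsis and Szepesvári (2006), which Shah, Xie, and Xu (2019) point out is incomplete. The latter authors obtain polynomial concentration by switching to a polynomial bonus. Nguyen et al. state a simple-regret bound of order $\exp(-k\sqrt T\log T)$ for D-UCT, but their derivation uses an upper bound on sample counts where a lower bound is needed. Exponential or nearly exponential rates are known for planners that explore much more heavily (Feldman and Domshlak 2014; Painter et al. 2023). Those results do not apply to D-UCT.

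We show that two kinds of bad luck determine the error rate of the most-visited leaf. An unlucky spell of $O(W)$ iterations can erase a correct answer. Alternatively, the optimum can stay hidden in each of the $T/W$ memory windows, receiving only $O(\log^{(d)}W)$ samples per window. Our main theorem says that, for large $W$ and $T\ge CW\log W$, no other route to failure is cheaper. It allows tied means and polynomial bonuses, and it makes no assumption about the returns seen at internal nodes. To our knowledge, these are the first matching simple-regret bounds for discounted tree search.

The upper bound holds whatever statistics earlier play has left in the tree. This lets us analyze a turn-taking team without assuming a bound on its breakpoints.

## Problem Statement

We begin with one agent whose teammates hold their plans fixed. Its plans are the leaves $\mathcal L$ of a finite tree of depth $D$, with at most $K\ge2$ children per node. Iteration $t$ descends from the root to a leaf $\ell_t$. It observes a reward $X_t\in[0,1]$ whose mean, given the past and $\ell_t$, is $\mu_{\ell_t}$. Let $\mu^*=\max_\ell\mu_\ell$, and assume that some leaf is suboptimal.

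The *memory* is an integer $W\ge2$, and $\gamma=1-1/W$. As in Nguyen et al., every node is discounted at every iteration:

$$N_i(t)=\sum_{s\le t}\gamma^{t-s}\mathbf 1\{\ell_s\text{ below }i\},\qquad S_i(t)=\sum_{s\le t}\gamma^{t-s}X_s\mathbf 1\{\ell_s\text{ below }i\}.$$

A node counts as being below itself. Put $\bar X_i=S_i/N_i$. From node $i$, the search moves to a child $j$ with the largest index

$$U_j=\bar X_j+\sqrt{\psi(N_i)/N_j},$$

where $U_j=\infty$ if $N_j=0$. Any fixed tie-breaking rule may be used.

D-UCT corresponds to $\psi(x)=\varepsilon\log(1+x)$ with $\varepsilon>0$. The added 1 is needed because discounted counts can fall below one. More generally, we allow any increasing concave $\psi$ with $\psi(0)=0$ that is $\Omega(\log x)$ and $O(x^\beta)$ for some $\beta<1$. We write $\psi_h$ for the $h$-fold iterate, with $\psi_0(x)=x$. For D-UCT, $\psi_h(x)=\Theta(\log^{(h)}x)$.

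After $T$ iterations, the agent recommends a *most-visited leaf* $\hat\ell_T\in\arg\max_\ell N_\ell(T)$. Its simple regret is $r_T=\mu^*-\mu_{\hat\ell_T}$.

Nguyen et al. attribute the failure of D-UCT on long chains to the optimum never being reached. With the bonus defined above, that does not happen.

**Lemma 1.** *For any sequence of rewards in $[0,1]$, each leaf is visited at least once in every $CK^DW\log W$ consecutive iterations. The constant $C$ depends only on $\psi$.*

What matters is how few unlucky samples suffice to keep the optimum neglected. The following parameter measures this.

**Definition 1.** Let $H$ be a proper subset of the leaves below a node $v$. Give each node below $v$ the largest mean among its leaves outside $H$, or $-\infty$ if it has none. An edge is a *drop* if this value is strictly smaller at the child than at the parent. The set $H$ is a *$(b,h)$-blind spot at $v$* if:

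- every leaf below $v$ and outside $H$ has mean less than $b$;
- the path from $v$ to each leaf of $H$ contains at least $h$ drops.

The *deception depth* $d$ is the largest $h$ for which the root has a $(\mu^*,h)$-blind spot.

A blind spot at the root contains every optimal leaf. If its leaves were worthless, reaching any of them would take at least $h$ strictly suboptimal moves. The set of optimal leaves is a $(\mu^*,1)$-blind spot, so $1\le d\le D$.

**Theorem 1.** *Fix $\psi$ and an instance of deception depth $d$, and put*

$$\mathcal E(T,W)=\min\{W,\ (T/W)\,\psi_d(W)\}.$$

*There are constants $c,C,W_0>0$ such that the following hold for all $W\ge W_0$.*

*(a) If $T\ge CW\log W$, then*
$$\mathbb E[r_T]\le\mathbb P(r_T>0)\le e^{-c\,\mathcal E(T,W)}.$$
*This remains true if the search starts from the statistics left by arbitrary earlier rewards in $[0,1]$.*

*(b) Suppose that the rewards are Bernoulli with all means in $(0,1)$, and that the search starts with empty statistics. If $T\ge CW\log W$, then*
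$$\mathbb E[r_T]\ge e^{-C\,\mathcal E(T,W)}.$$
*Moreover, for every $T\ge W_0$,*
$$\mathbb E[r_T]\ge\exp\big(-C\lceil T/W\rceil\,\psi_d(\min\{W,T\})\big).\tag{1}$$

**Corollary 1.** *Under the hypotheses of Theorem 1(b), the following hold as $T\to\infty$.*

1. *For D-UCT, the best simple regret over all $W\ge W_0$ is $\exp\big(-\Theta(\sqrt{T\log^{(d)}T})\big)$.*
2. *For D-UCT, $W=\lceil\sqrt T\rceil$ gives simple regret $\exp(-\Theta(\sqrt T))$ and expected cumulative regret $O(\sqrt T\log T)$.*
3. *For $\psi(x)=\varepsilon x^\beta$ with $0<\beta<1$, the best simple regret over all $W\ge W_0$ is $\exp\big(-\Theta(T^{1/(2-\beta^d)})\big)$.*

By (1), D-UCT with $W\ge T$ has simple regret at least $\exp(-C\log^{(d)}T)$. For $d\ge2$, this decays more slowly than any power of $T$. The fast rate in part 2 is therefore due to forgetting. Its exponent is also within a logarithmic factor of the cumulative regret bound, which is the limiting scale in the trade-off of Bubeck, Munos, and Stoltz (2011).

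All three results are proved in the Appendix.

## Coordinated D-UCT

### Distributed Search with Discounted Backup

Now let $N$ agents share an objective $g$. Each agent has its own tree and an announced plan, which is initially arbitrary. Suppose that the teammates of agent $p$ have announced $a^{-p}$. A rollout of its plan $a$ then returns a value in $[0,1]$ whose mean, given the team's history, is the marginal contribution

$$g(a,a^{-p})-g(a^{-p}).$$

The team follows this protocol, with a communication period $\tau$.

1. At every iteration, each agent performs one descent against the current announcements. Statistics are never reset.
2. After every $\tau$ iterations, the next agent in a fixed cyclic order announces its most-visited leaf.
3. At time $T$, the team executes the announced plans.

Step 2 replaces the distribution update of Dec-MCTS. Czechowski and Oliehoek (2020) also adapt one agent at a time, and prove convergence under ideal policy approximation. Here the errors of the search are part of the analysis.

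### Simple Regret Analysis

A joint plan is a *strict equilibrium* if every unilateral change lowers $g$.

**Assumption 1.** There is an $R$ such that any $R$ consecutive steps of cyclic best-response play end in a strict equilibrium, from any joint plan and under any tie-breaking.

This is a condition on $g$ alone. It holds whenever best responses are unique. In that case each change raises $g$, and $N$ turns without a change certify a strict equilibrium.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $d$ be the largest deception depth over all agents and all announcements of their teammates, counting a tree whose means are all equal as $d=1$. There are constants $c,C,W_0>0$ such that, whenever*
$$W\ge W_0\quad\text{and}\quad CW\log W\le\tau\le T/(2R),$$
*the executed joint plan is a strict equilibrium with probability at least $1-e^{-c\,\mathcal E(T,W)}$.*

The team thus keeps the exponent of its hardest single-agent problem, up to a constant factor. The proof is in the Appendix.

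## Application to Deceptive Trees

### D-chain Problem

The D-chain is a path of $D$ decision nodes ending in the optimal leaf. Each decision node also has exits, whose rewards decrease strictly with depth. Take $H$ to be the optimal leaf. Every edge on the path to it is then a drop, so $d=D$.

If the exit rewards instead increase with depth while remaining suboptimal, then $d=1$. Indeed, for any $H$, the value along the path stays constant up to the last surviving exit and then becomes $-\infty$. The exponent therefore depends on the order of the decoys, and not only on the shape of the tree.

### Multi-Agent D-chain Problem

Let all agents search the same tree, with leaf values in $[0,1]$. Let $g$ be the total value of the distinct leaves chosen. Assume that the $N$th largest leaf value exceeds the $(N+1)$st. This includes the D-chain with $N\ge2$ actions per level and $D\ge2$ studied by Nguyen et al.

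A best response always takes one of the top $N$ leaves that no teammate holds. After $N$ turns, the agents hold exactly these leaves. Thus Assumption 1 holds with $R=N$, and every equilibrium is globally optimal. With $W=\lceil\sqrt T\rceil$ and $\tau$ as in Theorem 2, the team's simple regret against the global optimum is $\exp(-\Omega(\sqrt T))$.

## Conclusion

For large memory and $T\ge CW\log W$, deception depth fixes the order of the simple-regret exponent on every nondegenerate Bernoulli tree. Discounting, which Dec-MCTS uses to track teammates, also lets the search recover from its own bad samples.

The results have limits. Our proof gives no explicit $W_0$, and the known D-chain lower bounds suggest that it is very large on deep chains. The term $W$ in $\mathcal E$ is proved necessary only for the most-visited rule. We do not treat random transitions, tied equilibria, or the original distribution update of Dec-MCTS.

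## Appendix: Technical Results

We fix notation, prove five preliminary lemmas, and then prove the results in the order stated. The central step is Lemma 5, which extracts a blind spot from any search that stays wrong under little noise.

### Notation and Conventions

Unless stated otherwise, constants depend only on the tree, the means and $\psi$. Let $\Delta$ be the smallest gap between distinct leaf means. Put $\sigma=\lceil W\log W\rceil$, so that $W\gamma^\sigma\le1$. Every count is at most $W$.

*Window $k$* consists of the times $(k-1)W+1,\dots,kW$. We have $1/4\le\gamma^W\le1/e$. A node is *selected at time $t$* if iteration $t+1$, which reads the statistics of time $t$, passes through it.

Concavity gives $\psi(yx)\ge y\psi(x)$ for $0\le y\le1$. Hence changing the argument of $\psi_h$ by a constant factor changes its value by at most a constant factor.

For $t\le t'$,

$$N_i(t')\ge\gamma^{t'-t}N_i(t),\tag{2}$$

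with equality if $i$ is not selected in $[t,t')$. Otherwise, if $s$ is the last time in $[t,t')$ at which $i$ is selected,

$$N_i(t')\le\gamma^{t'-s}N_i(s)+1.\tag{3}$$

### Preliminary Results

**Lemma 2.** *Suppose that a leaf $\ell$ with $N_\ell>0$ is selected, and let $i$ be a proper ancestor of $\ell$. At that time,*
$$\bar X_i\le\max_{j\text{ child of }i}U_j\le\bar X_\ell+D\sqrt{\psi(N_i)/N_\ell}.$$

*Proof.* The value $\bar X_i$ is a weighted average of the children's values, which gives the first inequality. The largest index belongs to the child $j$ on the path to $\ell$, and it is at most $\bar X_j+\sqrt{\psi(N_i)/N_\ell}$. Repeat at $j$, using $N_j\le N_i$. ∎

The next lemma is a window-by-window form of the standard self-normalized bound; compare Garivier and Moulines (2011). Put $M_\ell=S_\ell-\mu_\ell N_\ell$ and $\lambda(x)=\log\log(x+16)\ge1$.

**Lemma 3.** *There are random variables $z_k\ge0$, each determined by the first $k$ windows, such that*
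$$\mathbb P(z_k>x\mid\text{first }k-1\text{ windows})\le4|\mathcal L|e^{-x}.$$
*Put $Z_k=\sum_{k'\le k}e^{k'-k}z_{k'}$, and write $Z(t)=Z_k$ for $t$ in window $k$. For an absolute constant $C_0$ and every leaf $\ell$,*
$$|M_\ell(t)|\le C_0\sqrt{N_\ell(t)\,\big(Z(t)+\lambda(N_\ell(t))\big)}.\tag{4}$$
*This holds for $t\ge\sigma$ from any initial statistics, and for all $t$ from empty statistics.*

*Proof.* Fix a window $k$ and a leaf $\ell$. For $s$ in the window, put $w_s=\gamma^{kW-s}\mathbf 1\{\ell_s=\ell\}\in[0,1]$. For $\theta\in\{1,\frac12,\frac14,\dots\}$, let $\pi(\theta)=2\log(1+\log_2(1/\theta))$. Consider the sums

$$\sum_s\big(\pm\theta w_s(X_s-\mu_\ell)-\theta^2w_s\big)$$

over initial segments of the window. By Hoeffding's lemma, their exponentials are supermartingales.

Let $z_k$ be the largest excess of such a sum over $\pi(\theta)$, taken over all leaves, signs, segments and $\theta$. Set $z_k=0$ if there is no excess. Ville's maximal inequality and $\sum_\theta e^{-\pi(\theta)}<2$ give the tail bound. On every initial segment,

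$$\Big|\sum_sw_s(X_s-\mu_\ell)\Big|\le\theta\sum_sw_s+\frac{z_k+\pi(\theta)}\theta.$$

At a time $t$ in window $k$, window $k'\le k$ enters $M_\ell(t)$ with the factor $\gamma^{t-k'W}\le4e^{k'-k}$. Therefore

$$|M_\ell(t)|\le\theta N_\ell(t)+\frac{4Z_k+8\pi(\theta)}\theta+\gamma^tN_\ell(0).$$

The last term is at most 1 at the stated times. Let $Y=Z_k+\lambda(N_\ell)$. If $N_\ell\le Y$, then (4) follows from $|M_\ell|\le N_\ell$. Otherwise take the smallest allowed $\theta\ge\sqrt{Y/N_\ell}$. Then $\pi(\theta)=O(\lambda(N_\ell))$, and (4) follows. ∎

The proof treats leaves separately, so it also applies to any subset of leaves whose means stay fixed. We record three consequences. For every $\eta>0$, wherever (4) holds,

$$|M_\ell|\le\eta N_\ell+C_\eta(Z+1).\tag{5}$$

Since $Z_{k+1}\ge Z_k/e$,

$$\gamma^{t-s}Z(s)\le eZ(t)\qquad(s\le t).\tag{6}$$

Finally, $e^{z_k/2}$ has conditional mean at most $1+4|\mathcal L|$, and $\sum_{k\le J}Z_k\le2\sum_{k\le J}z_k$. Hence

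$$\mathbb P\Big(\sum_{k\le J}Z_k>y\Big)\le(1+4|\mathcal L|)^Je^{-y/4}.\tag{7}$$

The remaining lemmas are deterministic. Put $\rho=\Delta/(8|\mathcal L|)$. Given a node $v$ and a scale $n\le N_v$, call a leaf below $v$ *heavy* if its count exceeds $\rho n$. A leaf of largest count below $v$ is always heavy. The *level* $a(t)$ of $v$ is the smallest mean of a heavy leaf.

**Lemma 4.** *For every $A\ge1$ there are $\delta_A,n_A,C_A>0$ with the following property. Suppose that $n\ge n_A$, and that (4), $n\le N_v\le An$ and $Z\le\delta_An$ hold throughout a time interval. Then the level of $v$ is nondecreasing on that interval. Moreover, a leaf $\ell$ below $v$ with $\mu_\ell<a(t)$ is selected at time $t$ only if*
$$N_\ell(t)\le C_A\big(\psi(n)+Z(t)\big).$$

*Proof.* Leaves with mean below $a(t)$ have total count at most $\Delta n/8$. By (5), $\sum_{\ell\text{ below }v}|M_\ell|\le\Delta N_v/8$ when $\delta_A$ is small and $n_A$ is large. Thus $\bar X_v\ge a(t)-\Delta/4$.

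Suppose that a leaf with $\mu_\ell\le a(t)-\Delta$ and $N_\ell>0$ is selected. Lemma 2 and (5), with $\eta=\Delta/4$, give

$$\frac\Delta2\le\frac{C_\eta(Z+1)}{N_\ell}+D\sqrt{\frac{A\psi(n)}{N_\ell}}.$$

This proves the count bound. Adjust $\delta_A$ and $n_A$ so that $C_A(\psi(n)+\delta_An)+1\le\rho n$. Then no leaf with mean below $a(t)$ is heavy at time $t+1$. ∎

The next lemma concerns an infinite sequence of runs on one fixed instance, in which $W$ may vary. Asymptotic notation refers to this sequence and is uniform over the times considered. An *interval* $I$ is a set of $|I|$ consecutive windows on which (4) holds. An event *recurs* on $I$ if, for some constant $q$, it occurs in every $q$ consecutive windows of $I$.

**Lemma 5.** *Fix a node $v$, a number $b$, a constant $\kappa>0$ and an integer $h\ge0$. Suppose that a sequence of runs has scales $n\to\infty$ and intervals $I$ such that:*

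1. *$N_v=\Theta(n)$ throughout $I$;*
2. *the event $\bar X_v\le b-\kappa$ recurs on $I$;*
3. *the average of $Z_k$ over $I$ is $o(\psi_h(n))$;*
4. *$|I|\to\infty$, and $|I|/\log n\to\infty$ if $h\ge1$.*

*Then $v$ has a $(b,h+1)$-blind spot.*

*Proof.* The conclusion concerns only the instance, so we may pass to subsequences. We shorten intervals in two ways, both of which preserve condition 3. We may keep any subinterval containing a constant fraction of the windows. We may also prescribe a length at most $|I|$, and choose a subinterval of that length whose average is at most twice that of $I$.

We use induction on $h$. For $h=0$, choose $q$ consecutive windows on which $Z=o(n)$. At some time in them, $\bar X_v\le b-\kappa$, while $M_\ell=o(n)$ for every leaf below $v$. Hence some leaf below $v$ has mean less than $b$. The leaves with mean at least $b$ then form a $(b,1)$-blind spot.

Now let $h\ge1$. Rescale $n$ so that $n\le N_v\le An$, and put $m=\psi(n)=o(n)$.

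*Step 1: fix the level.* Shorten $I$ to at most $\log^2n$ windows, keeping condition 4. Then $Z=o(n)$ on $I$, and Lemma 4 applies. The level is monotone and takes at most $|\mathcal L|$ values. We may therefore shorten $I$ by a constant factor and assume that the level equals one number $a$ throughout $I$, in every run.

Discard the first $\lceil\log(An)\rceil$ windows. At the remaining times,

$$N_\ell(t)=O(m+Z(t))\quad\text{for every leaf $\ell$ below $v$ with }\mu_\ell<a.\tag{8}$$

Indeed, if such a leaf has not been selected since the start of the discarded windows, its count is at most 1. Otherwise, apply Lemma 4 at its last selection, and then (3) and (6).

It follows that $\bar X_v\ge a-o(1)$, so condition 2 gives $a<b$. If $v$ is a leaf, the empty set is the required blind spot. Assume from now on that $v$ is internal.

*Step 2: reduce the noise.* Choose a subinterval of length $\omega$ if $h=1$, and of length $\omega\lceil\log m\rceil$ if $h\ge2$. Call it $I$ again. Let the integer $\omega$ tend to infinity slowly enough that this subinterval fits and the sum of $Z_k$ over it is $o(m)$. This is possible because the average is $o(m)$ when $h=1$, and $O(\psi(m))=O(m^\beta)$ when $h\ge2$.

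Since $m=\Omega(\log n)$, we now have $Z+\lambda(An)=o(m)$. For a node $u$ below $v$, let $G_u$ be the total count of its leaves with mean above $a$. By (4) and (8),

$$S_u\ge aN_u+\Delta G_u-O(m)-o\big(\sqrt{mN_u}\big).\tag{9}$$

*Step 3: find checkpoints.* Let $w$ be a node below $v$ with $N_w=\Omega(n)$ on $I$. At the end of any $q$ consecutive windows, some leaf below $w$ has count at least $c'n$, for a constant $c'>0$. Choose $q$ so that $Ae^{1-q}<c'$. Then this leaf must have been selected during those windows. By (3), its count at its last selection was at least $c'n-1$.

A *checkpoint of $w$* is a time at which a leaf below $w$ with count at least $c'n-1$ is selected. We have shown that checkpoints recur.

For $w=v$, apply this argument to a heavy leaf of mean $a$. At the resulting times, Lemma 2 and (4) give $\bar X_v\le a+o(1)$. Then (9) gives $G_v=o(n)$. Discard the last $O(1)$ windows of $I$. By (2), $G_v=o(n)$ at all remaining times. Together with (8), this shows that every leaf below $v$ whose mean differs from $a$ has count $o(n)$.

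*Step 4: classify the nodes.* Call $v$ *large*. Working downward, we classify each child of a large node as either *large* or *neglected*. Each classification shortens $I$ by a constant factor. Large nodes will have count $\Omega(n)$ throughout $I$.

Let $w$ be large, and let $u$ be a child of $w$. By Step 3, the leaf selected at a checkpoint of $w$ has mean $a$. Also, $\psi(N_w)\ge c_1^2m$ for a constant $c_1>0$. At such a checkpoint, Lemma 2 and (4) give $N_u>0$ and

$$\bar X_u+c_1y\le a+O\big(\sqrt{m/n}\big),\qquad y=\sqrt{m/N_u}.\tag{10}$$

In particular, $y=O(1)$. Substituting (9) yields

$$(c_1-o(1))\,y-O(y^2)\le O\big(\sqrt{m/n}\big).$$

So, for a constant $c_2>0$, each checkpoint is of one of two types:

- $y\ge c_2$, and hence $N_u=\Theta(m)$;
- $y=O(\sqrt{m/n})$, and hence $N_u=\Omega(n)$.

Consecutive checkpoints are $O(1)$ windows apart, and $m=o(n)$. By (2), a checkpoint of the second type cannot be followed by one of the first type. Thus either all checkpoints in the first half of $I$ have the first type, or all those in the second half have the second type. Keep that half, less $O(1)$ windows at each end.

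In the second case, (2) gives $N_u=\Omega(n)$ throughout, and we call $u$ large. In the first case, we call $u$ neglected. Applying (2) to the preceding and following checkpoints gives $N_u=\Theta(m)$ throughout. By (10), the event $\bar X_u\le a-c_1c_2/2$ recurs.

*Step 5: assemble the blind spot.* The classification ends after a bounded number of steps. Since $\psi_h(n)=\psi_{h-1}(m)$, each neglected node $u$ satisfies conditions 1–4 with $(m,a,h-1)$ in place of $(n,b,h)$. By induction, it has an $(a,h)$-blind spot $H_u$. Let $H$ be the union of these sets.

Every leaf below $v$ either lies below a neglected node or is large. Large leaves have mean $a$. Every large internal node has a large child, since its count is the sum of its children's counts.

With $H$ removed, large nodes therefore have value $a<b$, and neglected nodes have value less than $a$. So the edge into each neglected node is a drop. Hence $H$ is a $(b,h+1)$-blind spot at $v$. ∎

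The last lemma is needed for the lower bound. A related induction on reward deficits, for undiscounted search, appears in Li et al. (2026).

**Lemma 6.** *Assign numbers $\nu_\ell\in[0,1]$ to the leaves, and let $\nu_i$ be the largest of them below $i$. Fix $\eta,B>0$. Suppose that*
$$S_\ell\ge(\nu_\ell-\eta)N_\ell-B$$
*for all leaves and all times in $[t_0,T]$. Then there is a $B'$, independent of $W$, $t_0$ and $T$, with the following property. At every time in $[t_0+D\sigma,T]$, each internal node $i$ with $N_i\ge B'$ has a child of index at least $\nu_i-4^D\eta$. If the statistics are empty at time $t_0$, this holds throughout $[t_0,T]$.*

*Proof.* We show by induction that nodes of height at most $h$ satisfy

$$S_i\ge(\nu_i-4^h\eta)N_i-B_h$$

from time $t_0+h\sigma$ onward, for suitable constants $B_h$. With empty initial statistics, replace $\sigma$ by 0 throughout. The case $h=0$ is the hypothesis.

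Let $i$ have height $h+1$, and put $\eta'=4^h\eta$. Choose a child $j^*$ with $\nu_{j^*}=\nu_i$, and choose $x$ with $\psi(x)\ge B_h/\eta'$. Suppose that $N_i\ge x$. If $N_{j^*}\le\psi(N_i)$, then $U_{j^*}\ge1$. Otherwise $N_{j^*}>B_h/\eta'$, so $\bar X_{j^*}\ge\nu_i-2\eta'$. In both cases,

$$U_{j^*}\ge\nu_i-2\eta'.\tag{11}$$

For each child $j$, put $F_j=(\nu_i-3\eta')N_j-S_j$. Fix $t\ge t_0+(h+1)\sigma$. If $j$ is not selected in $[t_0+h\sigma,t)$, then $F_j(t)\le N_j(t)\le1$.

Otherwise, let $s$ be its last selection in that range. If $N_i(s)<x$, then $F_j(s)\le x$. If $N_i(s)\ge x$, then $U_j\ge U_{j^*}$ and (11) give, at time $s$,

$$F_j\le\sqrt{\psi(N_i)N_j}-\eta'N_j\le\psi(N_i)/\eta'.$$

Concavity and (2) give $\gamma^{t-s}\psi(N_i(s))\le\psi(N_i(t))$. Hence

$$F_j(t)\le\gamma^{t-s}F_j(s)+1\le\psi(N_i(t))/\eta'+x+1.$$

Sum over the children. Since $\psi$ is sublinear, the total is at most $\eta'N_i(t)+B_{h+1}$ for some constant $B_{h+1}\ge B_h$. This completes the induction, and (11) gives the conclusion. ∎

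### Proof of Lemma 1

Choose $0<\theta<\min\{1,\psi(1)\}/4$, and let $\sigma'=\lceil W\log(W/\theta)\rceil$. Suppose that $i$ is selected at least once in any $q$ consecutive times. We claim that each child $j$ is selected at least once in any $\sigma'+Kq$ consecutive times.

Suppose not. During the last $Kq$ of those times, some other child $j'$ is selected twice, at times $s<s'$. Put $y=\gamma^{s'-s}$. At time $s'$,

$$N_{j'}\ge y,\qquad N_j\le\theta y,\qquad\psi(N_i)\ge y\psi(1).$$

The bonus of $j$ thus exceeds 2 and is at least twice that of $j'$. Empirical means differ by at most 1, so $U_j>U_{j'}$. This is a contradiction.

Starting from $q=1$ at the root and applying the claim at most $D$ times proves the lemma. ∎

### Proof of Theorem 1

**Upper bound.** From time $W$ onward, the root's count lies in $[W/2,W]$. Define its level using $n=W/2$.

*Claim.* There are $\delta,C_1,W_1>0$ such that, if $W\ge W_1$, $J\ge C_1\log W$ and

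$$\sum_{k\le J}Z_k\le\delta\min\{W,J\psi_d(W)\},$$

then the root has level $\mu^*$ at the end of window $J$, from any initial statistics.

If the claim fails, there is a sequence of counterexamples with $W\to\infty$, $J/\log W\to\infty$ and $\delta\to0$. Let $I$ consist of the last $\lfloor J/2\rfloor$ windows. On $I$, inequality (4) holds and $Z=o(W)$.

By Lemma 4, the level is less than $\mu^*$ throughout $I$. Some suboptimal leaf is therefore heavy at every time in $I$, so

$$\bar X_{\rm root}\le\mu^*-\rho\Delta/2+o(1).$$

Lemma 5, with $b=\mu^*$ and $h=d$, now gives a $(\mu^*,d+1)$-blind spot at the root. This contradicts the definition of $d$ and proves the claim.

Apply the claim to the last $JW$ iterations, conditionally on everything before them, where

$$J=\big\lfloor\min\{T/W,\ W/\psi_d(W)\}\big\rfloor.$$

For large $C$ and $W_0$, we have $J\ge C_1\log W$ and $\mathcal E/2\le J\psi_d(W)\le W$. A most-visited leaf is heavy, so it is optimal when the level is $\mu^*$. By (7), and because $\psi_d(W)\to\infty$,

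$$\mathbb P(r_T>0)\le(1+4|\mathcal L|)^Je^{-\delta J\psi_d(W)/4}\le e^{-\delta\mathcal E/16}.$$

This proves (a).

**Lower bound.** Forcing a run of zeros is a standard way to bound the tails of UCB from below (Audibert, Munos, and Szepesvári 2009). We combine it with the level-by-level shrinking of counts observed by Coquelin and Munos (2007).

Since $\mathbb E[r_T]\ge\Delta\,\mathbb P(r_T>0)$, it suffices to bound the error probability. Given a blind spot $H$ at the root, put $\nu_\ell=0$ on $H$ and $\nu_\ell=\mu_\ell$ elsewhere. Along each drop, $\nu$ falls by at least $\Delta'=\min\{\Delta,\min_\ell\mu_\ell\}>0$. Fix $\eta>0$ with $(4^D+1)\eta\le\Delta'/2$.

*The optimum stays hidden.* Let $H$ be a $(\mu^*,d)$-blind spot, and put $n=\min\{W,T\}$. Let $\mathbb Q$ be the law of the search when the leaves of $H$ always pay 0.

Apply Lemma 3 under $\mathbb Q$. Each $z_k$ is at most $\log(8|\mathcal L|)$ with conditional probability at least $1/2$. By (5), there is a constant $B$ for which the event

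$$\mathcal G=\big\{|S_\ell-\nu_\ell N_\ell|\le\eta N_\ell+B\text{ for all leaves and all }t\le T\big\}$$

has $\mathbb Q(\mathcal G)\ge2^{-\lceil T/W\rceil}$.

On $\mathcal G$, consider a drop from $i$ to $j$. If $j$ is selected while $N_i\ge B'$ and $N_j>0$, then Lemma 6 gives

$$\nu_i-4^D\eta\le U_j\le\nu_j+\eta+\frac{|\mathcal L|B}{N_j}+\sqrt{\frac{\psi(N_i)}{N_j}}.$$

Hence $N_j=O(1+\psi(N_i))$ whenever $j$ is selected, and so

$$\max_{t\le T}N_j(t)=O\Big(1+\psi\big(\max_{t\le T}N_i(t)\big)\Big).$$

The root's count is at most $n$, and counts do not increase down a path. Each leaf of $H$ lies below at least $d$ drops, so its count is always $O(\psi_d(n))$.

The leaves of $H$ are therefore visited $O(\lceil T/W\rceil\psi_d(n))$ times in total. A most-visited leaf has count at least $n/(4|\mathcal L|)$. For large $n$, it lies outside $H$ and is suboptimal.

Under the true law, each zero paid by $H$ has probability at least $1-\mu^*$. Comparing the probabilities of individual histories gives

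$$\mathbb P(r_T>0)\ge(1-\mu^*)^{O(\lceil T/W\rceil\psi_d(n))}\,\mathbb Q(\mathcal G).$$

This proves (1).

*The optimum is forgotten.* Now let $T\ge CW\log W$, and let $H$ be the set of optimal leaves. Put $q_0=\lceil\log(4|\mathcal L|)\rceil$. Choose a constant integer $q>q_0$ with $3|\mathcal L|e^{q_0-q}<\Delta'/4$. Let $\mathbb Q$ be the law under which $H$ pays 0 during the last $qW$ iterations.

Apply Lemma 3 to the leaves outside $H$, starting at time $T-qW-(D+1)\sigma$. With $\mathbb Q$-probability at least $2^{-O(\log W)}$, all the $z_k$ up to time $T$ are at most $\log(8|\mathcal L|)$. The hypothesis of Lemma 6 then holds from time $T-qW-D\sigma$, and it holds trivially for the leaves of $H$. So at all times in $[T-qW,T]$, some child of the root has index at least $\Delta'/2$.

Suppose that a most-visited leaf $\ell$ at time $T$ lies in $H$. Its count is at least $W/(2|\mathcal L|)$. By (2) and (3), it was selected at some time $s\ge T-q_0W$ with $N_\ell(s)\ge W/(3|\mathcal L|)$. At that time, $S_\ell(s)\le We^{q_0-q}$, so $\bar X_\ell(s)<\Delta'/4$. Lemma 2 gives

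$$\Delta'/2\le\Delta'/4+O\big(\sqrt{\psi(W)/W}\big),$$

which is false for large $W$. The recommendation is therefore suboptimal on this event. At most $qW$ rewards were altered, so

$$\mathbb P(r_T>0)\ge(1-\mu^*)^{qW}2^{-O(\log W)}=e^{-O(W)}.$$

Together with (1), this proves (b). ∎

### Proof of Corollary 1

In the range $T\ge CW\log W$, the exponent is $\Theta(\mathcal E)$. Balancing the two terms of $\mathcal E$ gives the values in parts 1 and 3. Outside that range, (1) bounds the exponent by $O(\psi_d(T)\log T)$, which is of smaller order in both cases. The simple regret in part 2 follows by substitution.

For the cumulative regret, let $J=\lceil C_1\log W\rceil$. Consider any window preceded by at least $J$ others. Number it $J+1$, and apply Lemma 3 from the start of the preceding $J$ windows. By (7), except with probability $1/W$,

$$\sum_{k\le J+1}Z_k\le\delta J\psi_d(W)=o(W).$$

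On this event, the claim above shows that the root has level $\mu^*$ when window $J+1$ begins. By Lemma 4, a suboptimal leaf is selected during this window only while its count is $O(\psi(W)+Z_J+Z_{J+1})$. Visits within one window keep weight at least $1/4$, so the number of its selections obeys the same bound.

Since $\mathbb E[Z_k]=O(1)$, the window contributes expected regret $O(\psi(W))$. The total is $O(W\log W+(T/W)\psi(W))$, which is $O(\sqrt T\log T)$ in part 2. ∎

### Proof of Theorem 2

There are finitely many single-agent problems, so Theorem 1(a) holds for all of them with common constants and the stated $d$. A problem whose means are all equal cannot produce an error.

Call each block of $\tau$ iterations an *epoch*, and put $x=\tau\psi_d(W)/W$. Then $x\to\infty$ as $W\to\infty$. Consider the last

$$J=\min\big\{\lfloor T/\tau\rfloor,\ \max\{2R,\lceil W/x\rceil\}\big\}\ge2R$$

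complete epochs, numbered $1,\dots,J$. An epoch is *faulty* if the plan announced at its end is not a best response. Let $k_1<\dots<k_f$ be the faulty epochs, and put $k_0=0$. If the final joint plan is not a strict equilibrium, Assumption 1 gives $f\ge1$ and $k_f>J-R\ge J/2$.

After $R$ epochs without a fault, the announcements form a strict equilibrium. They then remain unchanged until the next fault. Hence, with $y_i=k_i-k_{i-1}$, the announcements are constant during the block of

$$\max\{1,y_i-R\}\ge y_i/(R+1)$$

epochs that ends with epoch $k_i$.

Fix a candidate list $k_1,\dots,k_f$. Its blocks are deterministic and disjoint. Condition on the history before block $i$, and compare with a run in which all announcements are frozen from then on. The two runs agree for as long as the announcements do not change. By Theorem 1(a), the probability that the announcements stay constant through the block and that it ends in a fault is at most

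$$\exp\big(-c\min\{W,\ y_ix/(R+1)\}\big).$$

Multiply these conditional bounds, and use $\sum_i\min\{W,u_i\}\ge\min\{W,\sum_iu_i\}$. Summing over the at most $2^J$ lists bounds the failure probability by

$$2^J\exp\big(-c\min\{W,\ Jx/(2R+2)\}\big).$$

Since $x\to\infty$, we have $J=o(\min\{W,Jx\})$. Also, $\min\{W,Jx\}\ge\mathcal E(T,W)/2$. Enlarging $W_0$ and decreasing $c$ completes the proof. ∎
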